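\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\nm}{\mathsf{nmExt}}
\newcommand{\hinf}{H_\infty}
\newcommand{\chibar}{\overline{\chi}}
\newcommand{\psibar}{\overline{\psi}}
\DeclareMathOperator{\E}{E}

\title{Non-Malleability of the Chor--Goldreich Extractor\\ Via Monic Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seeded extractor is non-malleable if its output looks uniform to an observer who knows both the seed and the output on a different, adversarially chosen seed. Dodis, Li, Wooley, and Zuckerman obtained the first explicit example, by proving that the discrete logarithm extractor of Chor and Goldreich has this property at every entropy rate above $1/2$. Their proof rests on Weil's Riemann Hypothesis for curves over finite fields.

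We give a short elementary proof of their theorem, for the same function and with the same error bound. The seed is uniform, and the number of outputs is any divisor of $q-1$, where $q$ is the size of the field. The idea is to regard two samples from the source as a monic quadratic polynomial, and then to sum over all monic quadratics, including the irreducible ones. Weil's theorem is thereby replaced by the fact that a fractional linear map permutes the projective line. The version for bit strings follows. As in the original, it runs in polynomial time if the output length is logarithmic, or under a conjecture on primes in arithmetic progressions.
\end{abstract}

\section{Introduction}

In \emph{privacy amplification}, a problem going back to Bennett, Brassard, and Robert \cite{BBR88}, two parties hold the same imperfect secret $X$. They wish to turn it into an almost uniform key by public discussion. The quality of the secret is governed by the probability of its likeliest value.

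\begin{definition}
A random variable $X$ has \emph{min-entropy} $\hinf(X)=-\log \max_x \Pr[X=x]$. If $X$ is distributed on a set of size $N$, its \emph{entropy rate} is $\hinf(X)/\log N$.
\end{definition}

\noindent{\bf Notation.} Logarithms without a subscript have base 2. We write $\Delta$ for statistical distance, and $U_G$ for a uniform element of $G$ that is independent of all other variables. Entropy bounds $k$ are nonnegative real numbers.

\medskip
Dodis and Wichs \cite{DW09} showed that two rounds of discussion achieve asymptotically optimal entropy loss, even against an adversary who can alter messages, if the parties have a good enough function of the following kind.

\begin{definition}
Let $\Omega,\calD,G$ be finite sets. We call $\nm:\Omega\times\calD\to G$ a \emph{$(k,\eps)$-non-malleable extractor} if
\[
\Delta\bigl((\nm(X,Y),\nm(X,\adv(Y)),Y),\ (U_G,\nm(X,\adv(Y)),Y)\bigr)\le\eps
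\]
whenever $\hinf(X)\ge k$, the seed $Y$ is uniform on $\calD$ and independent of $X$, and $\adv:\calD\to\calD$ has no fixed point.
\end{definition}

Dodis and Wichs established existence by a probabilistic argument. The first explicit example is due to Dodis, Li, Wooley, and Zuckerman \cite{DLWZ11}. Their main result is that a two-source extractor of Chor and Goldreich \cite{CG88} is already non-malleable.

\begin{theorem}[\cite{DLWZ11}]\label{thm:main}
Let $q$ be a prime power, let $M$ divide $q-1$, and let $g$ generate $\F_q^\times$. Assign $\log_g 0$ any value. Then the function $\nm:\F_q\times\F_q\to\Z_M$ given by
\[
\nm(x,y)=\log_g(x+y)\bmod M
\]
is, for every $k$, a $(k,\eps)$-non-malleable extractor with $\eps=Mq^{1/4}2^{1-k/2}$.
\end{theorem}

For bit strings, the result takes the following form.

\begin{theorem}[\cite{DLWZ11}]\label{thm:bits}
Fix $\alpha,\beta,\gamma>0$ with $\beta+\gamma<\alpha/2$. For all large $n$ and all $m\le\beta n$, there is an explicit $((1/2+\alpha)n,\,2^{-\gamma n})$-non-malleable extractor $\nm:\zo^n\times\zo^n\to\zo^m$. It is computable in polynomial time provided that $m=O(\log n)$ or that Conjecture~\ref{conj} is true.
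\end{theorem}

The proof in \cite{DLWZ11} uses Weil's bound for character sums \cite{Wei48}, and needs its sharp exponent to reach entropy rate $1/2$. We prove Theorem~\ref{thm:main} from the orthogonality of characters and the Cauchy--Schwarz inequality. The proof is contained in Lemma~\ref{lem:xor}, Theorem~\ref{thm:subset} and Section~\ref{sec:sum}. It involves no curves and no Gauss or Jacobi sums. Theorem~\ref{thm:bits} follows once a field is chosen, and that choice is the only place where we quote outside results.

The paper \cite{DLWZ11} also gives privacy amplification protocols, which use the extractor as a black box, and extensions to seeds of very low entropy and to $M\nmid q-1$. We do not reprove these.

\medskip
\noindent{\bf Related work.}
As far as we know, all earlier proofs of Theorem~\ref{thm:main} go through Weil's bound, even for $M=2$. Cohen, Raz, and Segev \cite{CRS11} built non-malleable extractors from small-bias spaces. Their construction includes the case $M=2$, but the bias of the relevant space is again controlled by Weil's bound.

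Elementary analyses are known for \emph{other} functions. Li \cite{Li12} treated the inner product of $x$ with $(y,y^3)$ in characteristic two, and Dodis and Yu \cite{DY13} treated 4-wise independent hash functions. If one only wants some non-malleable extractor for entropy rate above $1/2$, then Li's argument is comparable in length to ours and needs no conjecture. Neither argument gives Theorem~\ref{thm:main}. Far more elaborate constructions now achieve linear output and exponentially small error at every constant entropy rate \cite{Li26}.

Our outline, an XOR lemma followed by a fourth-moment estimate, is that of \cite{DLWZ11}. Passing from a tuple to its symmetric functions is a device of Mordell \cite{Mor32}. Combining independent copies of a source is familiar from Bourgain's extractor (see \cite{Rao07}) and from \cite{Li12}. Character sums over all monic polynomials of a given degree are also classical: they are the coefficients of the $L$-functions studied by Davenport \cite{Dav39}. Our contribution is the observation that Theorem~\ref{thm:main} can be made to depend on the second coefficient instead of the first, and that the second can be bounded by hand.

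\medskip
\noindent{\bf Organization.}
Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:ext} derives both theorems from a character sum estimate, which is proved in Section~\ref{sec:sum}. Section~\ref{sec:future} poses two questions. The choice of field is carried out in Appendix~\ref{app}.

\section{Overview of the Proof}\label{sec:overview}

By Fourier analysis, it is enough to show that the bias
\[
b_y=\E\bigl[\chi(X+y)\psi(X+\adv(y))\bigr]
\]
is small for a typical seed $y$, where $\chi$ and $\psi$ are multiplicative characters and $\chi$ is nontrivial. Cauchy--Schwarz reduces this to a comparison of two seeds $y,y'$, with images $z=\adv(y)$ and $z'=\adv(y')$. In \cite{DLWZ11} the comparison leads to the sum
\begin{equation}\label{eq:linear}
\sum_{s\in\F_q}\chi(s+y)\chibar(s+y')\psi(s+z)\psibar(s+z').
\end{equation}
A bound $O(q^\theta)$ here gives an extractor for entropy rate above $\theta$. For quadratic characters and four distinct points, the bound with $\theta=1/2$ is already Hasse's theorem on elliptic curves.

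We avoid this sum by working with $b_y^2$, taken without complex conjugation. If $X_1,X_2$ are independent copies of $X$, then $b_y^2$ is the expectation of $\chi(R(y))\psi(R(z))$, where $R(T)=(T+X_1)(T+X_2)$. Thus we have a new source, of essentially the same entropy rate, in the plane of monic quadratics. Applying Cauchy--Schwarz over this whole plane leads to
\begin{equation}\label{eq:quadratic}
\sum_{P\text{ monic quadratic}}\chi(P(y))\chibar(P(y'))\psi(P(z))\psibar(P(z')).
\end{equation}

Summing only over quadratics that split would essentially bring back the square of \eqref{eq:linear}. With the irreducible ones included, the sum is easy. Cut the plane into the lines through the point $(T-z)(T-z')$. Along each line the two $\psi$ factors have constant product. Along every line but one, the two $\chi$ factors cancel, apart from at most two terms. So \eqref{eq:quadratic} is $O(q)$, which is the square-root saving that we need.

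\section{Preliminaries}\label{sec:prelim}

\subsection{Probability distributions}

The statistical distance of $V$ and $W$ is $\Delta(V,W)=\frac12\sum_v|\Pr[V=v]-\Pr[W=v]|$. In particular, $\Delta((V,Y),(W,Y))$ is the expectation, over the value $y$ of $Y$, of the distance between $V$ and $W$ conditioned on $Y=y$.

\subsection{Primes in arithmetic progressions}

The following hypothesis is the one made in \cite{DLWZ11}. It affects only the running time.

\begin{conjecture}\label{conj}
For some constant $c>0$, the least prime congruent to $1$ modulo $2^n$ is $O(n^c2^n)$.
\end{conjecture}

\subsection{Fourier analysis and an XOR lemma}

A character of a finite abelian group $H$ is a homomorphism $\phi:H\to\mathbb{C}^\times$. The values of a nontrivial character sum to zero. This gives Parseval's identity $\sum_\phi|\widehat f(\phi)|^2=|H|\sum_h|f(h)|^2$, where $\widehat f(\phi)=\sum_h f(h)\phi(h)$. We use the standard mean-square form of Vazirani's XOR lemma, with a second variable that need not be uniform (compare \cite{Rao07,DLWZ11}).

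\begin{lemma}\label{lem:xor}
If $W,W'$ are random variables in a finite abelian group $G$, then
\[
4\,\Delta\bigl((W,W'),(U_G,W')\bigr)^2\le\sum_{\phi\ne1}\sum_{\phi'}\bigl|\E[\phi(W)\phi'(W')]\bigr|^2,
\]
where $\phi$ and $\phi'$ range over characters of $G$.
\end{lemma}

\begin{proof}
Let $f:G\times G\to\mathbb{R}$ be the distribution of $(W,W')$ minus that of $(U_G,W')$. Then $\widehat f(\phi,\phi')$ vanishes for $\phi=1$, and equals $\E[\phi(W)\phi'(W')]$ otherwise. By Cauchy--Schwarz and Parseval, $(\sum|f|)^2\le|G|^2\sum|f|^2=\sum|\widehat f|^2$.
\end{proof}

\section{The Extractor}\label{sec:ext}

We allow the seed to be uniform on any subset of the field. This costs no extra work, and it takes care of seeds that are bit strings. For a non-empty set $\calD\subseteq\F_q$ and an entropy bound $k$, put
\begin{equation}\label{eq:eta}
\eta=q^{1/2}\,|\calD|^{-1/4}\,2^{-k/2}.
\end{equation}
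Theorem~\ref{thm:main} is the case $\calD=\F_q$ of the next statement.

\begin{theorem}\label{thm:subset}
The restriction to $\F_q\times\calD$ of the function $\nm$ in Theorem~\ref{thm:main} is a $(k,2M\eta)$-non-malleable extractor.
\end{theorem}

\begin{proof}
Let $\hinf(X)\ge k$, and let $\adv:\calD\to\calD$ have no fixed point. Fix characters $\phi\ne1$ and $\phi'$ of $\Z_M$, and set
\[
c_y=\E\bigl[\phi(\nm(X,y))\,\phi'(\nm(X,\adv(y)))\bigr].
\]
As $M$ divides $q-1$, the map $w\mapsto\log_g w\bmod M$ is a homomorphism from $\F_q^\times$ onto $\Z_M$. Composing it with $\phi$ and $\phi'$ gives characters $\chi\ne1$ and $\psi$ of $\F_q^\times$. Extend them by $\chi(0)=\psi(0)=0$, and let $b_y=\E[\chi(X+y)\psi(X+\adv(y))]$.

The expressions averaged in $c_y$ and $b_y$ agree unless $X\in\{-y,-\adv(y)\}$, and in that case their difference has modulus 1. Hence $|c_y-b_y|\le 2\cdot2^{-k}\le2\eta$. Theorem~\ref{thm:sum} below states that $\E_{y\in\calD}|b_y|^2\le\sqrt{10}\,\eta^2$, so
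\[
\E_{y\in\calD}|c_y|^2\le 2\E_{y\in\calD}|b_y|^2+8\eta^2\le16\eta^2.
\]

Now let $\Delta_y$ be the distance between $(\nm(X,y),\nm(X,\adv(y)))$ and $(U_{\Z_M},\nm(X,\adv(y)))$. There are fewer than $M^2$ pairs $(\phi,\phi')$, so Lemma~\ref{lem:xor} gives $4\E_y\Delta_y^2\le16M^2\eta^2$. The error of the extractor is $\E_y\Delta_y\le(\E_y\Delta_y^2)^{1/2}\le2M\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
We may assume that $m\ge1$, and that $\alpha\le1/2$, since otherwise no source qualifies. Then $m\le n/4$. Put $M=2^m$ and $k=(1/2+\alpha)n$. Lemma~\ref{lem:field} supplies a field $\F_q$ with $M\mid q-1$ and $2^n\le q\le n^{O(1)}2^n$, and also gives the claim about running time. Identify $\Z_M$ with $\zo^m$, and identify $\zo^n$ with the set $\calD$ of the first $2^n$ field elements. By Theorem~\ref{thm:subset}, the error is at most
\[
2^{m+1}q^{1/2}2^{-n/4-k/2}\le n^{O(1)}2^{(\beta-\alpha/2)n},
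\]
which is less than $2^{-\gamma n}$ for large $n$.
\end{proof}

Under Conjecture~\ref{conj} we have $q=O(n^c2^n)$. Taking a seed of $\lfloor\log q\rfloor$ bits, so that $|\calD|\ge q/2$, then recovers the more precise error bound $O(n^{c/4}2^{m+n/4-k/2})$ of \cite{DLWZ11}.

\section{An Elementary Character Sum Estimate}\label{sec:sum}

In this section $\chi$ and $\psi$ are characters of $\F_q^\times$, with $\chi$ nontrivial. We set $\chi(0)=\psi(0)=0$, even if $\psi$ is trivial. Let $\calP$ be the set of all $q^2$ monic quadratics in $\F_q[T]$.

\begin{lemma}\label{lem:lines}
Let $y,y',z,z'\in\F_q$ satisfy $y\ne y'$ and $z\notin\{y,y'\}$. Then
\[
\Bigl|\sum_{P\in\calP}\chi(P(y))\chibar(P(y'))\psi(P(z))\psibar(P(z'))\Bigr|\le3q.
\]
\end{lemma}

\begin{proof}
Let $Q=(T-z)(T-z')$. The term $P=Q$ is zero. Every other $P\in\calP$ can be written uniquely as $Q+tL$, where $t\in\F_q^\times$ and $L$ is one of the $q+1$ monic polynomials of degree at most one. Since $Q$ vanishes at $z$ and $z'$, the product $\psi(P(z))\psibar(P(z'))=\psi(L(z))\psibar(L(z'))$ does not depend on $t$. It therefore suffices to bound $\sum_L|S_L|$, where
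\[
S_L=\sum_{t\in\F_q^\times}\chi\bigl(Q(y)+tL(y)\bigr)\,\chibar\bigl(Q(y')+tL(y')\bigr).
\]

By hypothesis, $Q$ vanishes at no more than one of $y,y'$, so the vector $(Q(y),Q(y'))$ is nonzero. Since $y\ne y'$, the vectors $(L(y),L(y'))$ represent each direction in $\F_q^2$ once. So exactly one of them is proportional to $(Q(y),Q(y'))$. For that $L$ we use $|S_L|\le q$.

For each of the other $q$ choices of $L$, the fractional linear map
\[
r(t)=\frac{Q(y)+tL(y)}{Q(y')+tL(y')}
\]
has nonzero determinant, and hence permutes $\F_q\cup\{\infty\}$. Set $\chi(\infty)=0$. The sum of $\chi(r(t))$ over all $t\in\F_q\cup\{\infty\}$ is then zero, and $S_L$ is this sum without the terms $t=0$ and $t=\infty$. Thus $|S_L|\le2$. Altogether $\sum_L|S_L|\le q+2q$.
\end{proof}

\begin{theorem}\label{thm:sum}
Let $X$ be a random variable in $\F_q$ with $\hinf(X)\ge k$, let $\calD\subseteq\F_q$ be non-empty, and let $\adv:\calD\to\F_q$ have no fixed point. Put $b_y=\E[\chi(X+y)\psi(X+\adv(y))]$. Then, with $\eta$ as in \eqref{eq:eta},
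\[
\E_{y\in\calD}|b_y|^2\le\sqrt{10}\,\eta^2.
\]
\end{theorem}

\begin{proof}
Let $X_1,X_2$ be independent copies of $X$, and let $R=(T+X_1)(T+X_2)$. A quadratic determines its roots up to order, so
\begin{equation}\label{eq:flat}
\Pr[R=P]\le2^{1-2k}\qquad\text{for every }P\in\calP.
\end{equation}
Define $w_y(P)=\chi(P(y))\psi(P(\adv(y)))$. By multiplicativity and independence, $b_y^2=\E[w_y(R)]$. Choose complex numbers $\theta_y$ of modulus 1 with $\theta_yb_y^2=|b_y|^2$. Cauchy--Schwarz and \eqref{eq:flat} give
\begin{align*}
\Bigl(\sum_{y\in\calD}|b_y|^2\Bigr)^2
=\Bigl|\E\sum_{y\in\calD}\theta_yw_y(R)\Bigr|^2
&\le2^{1-2k}\sum_{P\in\calP}\Bigl|\sum_{y\in\calD}\theta_yw_y(P)\Bigr|^2\\
&\le2^{1-2k}\sum_{y,y'\in\calD}\Bigl|\sum_{P\in\calP}w_y(P)\overline{w_{y'}(P)}\Bigr|.
\end{align*}

Fix $y$. If $y'\in\{y,\adv(y)\}$, we bound the sum over $P$ trivially by $q^2$. For any other $y'$ we have $y\ne y'$ and, because $\adv$ has no fixed point, $\adv(y)\notin\{y,y'\}$. Lemma~\ref{lem:lines}, with $z=\adv(y)$ and $z'=\adv(y')$, then bounds the sum by $3q$. Each $y$ therefore contributes at most $2q^2+q\cdot3q=5q^2$, and
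\[
\Bigl(\sum_{y\in\calD}|b_y|^2\Bigr)^2\le10\,q^2|\calD|\,2^{-2k}=10\,|\calD|^2\eta^4.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. For comparison, take $\calD=\F_q$ and let $X$ be uniform on a set $\mathcal S$. Theorem~\ref{thm:sum} and Cauchy--Schwarz yield
\[
\sum_{y\in\F_q}\Bigl|\sum_{s\in\mathcal S}\chi(s+y)\psi(s+\adv(y))\Bigr|\le10^{1/4}q^{5/4}|\mathcal S|^{1/2}.
\]
This is the estimate that \cite{DLWZ11} derives from Weil's bound, with $10$ in place of $11$.

\section{Future Directions}\label{sec:future}

Using Weil's bound for polynomials with many roots, \cite{DLWZ11} shows that seed entropy $O(m+\log n+\log(1/\eps))$ suffices at any fixed entropy rate above $1/2$. Theorem~\ref{thm:subset}, by contrast, says nothing unless $|\calD|>q^22^{-2k}$. Can sums over monic polynomials of higher degree give an elementary proof for short seeds?

It would also be interesting to know whether the Chor--Goldreich extractor over a prime field is non-malleable below entropy rate $1/2$. Some encouragement comes from a recent result of Cochrane \cite{Coc26}: a nontrivial character of $\F_p^\times$ cannot be constant on $A+B$ when $|A|,|B|\ge10p^{2/5}$.

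\appendix
\section{Choosing the Field}\label{app}

To run the Chor--Goldreich extractor on bit strings, one needs a suitable field and a way to compute logarithms modulo $M$. These matters are independent of how non-malleability is proved. We include the details for completeness.

\begin{lemma}\label{lem:field}
Let $n$ be large, let $1\le m\le n/4$, and put $M=2^m$. There is a prime power $q\equiv1\pmod M$ with $2^n\le q\le n^{O(1)}2^n$. If $m=O(\log n)$ or Conjecture~\ref{conj} holds, then such a field $\F_q$ can be constructed, and $\log_g w\bmod M$ evaluated for a suitable generator $g$, in deterministic time $n^{O(1)}$.
\end{lemma}

\begin{proof}
For large $N$ and $1\le a\le0.4N$, every odd residue class modulo $2^a$ contains a prime with exactly $N$ binary digits \cite[Corollary~3.2]{TZ24}. Taking $N=n+1$ and $a=m$ proves the first claim. The two efficient cases below do not use this fact.

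For efficiency, it suffices to construct $\F_q$ together with an element $\zeta$ of order $M$. Indeed, every unit modulo $M$ lifts to a unit modulo $q-1$, so $\zeta=g^{(q-1)/M}$ for some generator $g$. For $w\ne0$, the residue $\log_g w\bmod M$ is then the logarithm of $w^{(q-1)/M}$ to the base $\zeta$. The Pohlig--Hellman algorithm \cite{PH78} computes logarithms in a cyclic group of order $2^m$ with $O(m^2)$ group operations.

Suppose that $m=O(\log n)$. By Linnik's theorem \cite{Lin44}, the least prime $p\equiv1\pmod M$ is at most $M^{O(1)}=n^{O(1)}$. Find $p$ and an element $\zeta\in\F_p$ of order $M$ by exhaustive search, and let $q$ be the least power of $p$ that is at least $2^n$. Shoup's algorithm \cite{Sho90} constructs $\F_q$ deterministically in time polynomial in $p$ and $\log q$.

Suppose instead that Conjecture~\ref{conj} holds. Then there is a prime $q=t2^n+1$ with $t=O(n^c)$, and we find it with a polynomial-time primality test \cite{AKS04}. The subgroup $H=\{u\in\F_q^\times:u^{tM}=1\}$ has at most $tM\le2^{n/4+o(n)}$ elements. We claim that some prime $u\le n^2$ lies outside $H$. Otherwise $H$ contains every product of $j=\lfloor n/(2\log n)\rfloor$ distinct primes up to $n^2$. These products are distinct integers below $q$. By Chebyshev's bound $\pi(x)=\Omega(x/\log x)$, there are at least $(\pi(n^2)/j)^j\ge2^{n/2-o(n)}$ of them, a contradiction. So we can find $u\notin H$ by search. The order of $u^t$ is a power of 2 greater than $M$, and repeated squaring produces $\zeta$.
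\end{proof}

\end{document}
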